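# Estimating the Transient Loadability Region of Passive Friction-Dominated Gas Networks via a Window Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**—The gas stored in pipelines makes the feasibility of a load schedule depend on its whole history. This paper shows that the set of feasible schedules is nevertheless close to an explicit polytope, which limits the gas withdrawn by each group of loads in each time window. The setting is the lumped friction-dominated model without compressors, with a common pressure range and at least half of the squared-pressure range initially in reserve. Topology and flow directions are arbitrary. For $d$ loads that are constant on each of $N$ time slots, the region and the polytope agree within a factor $O(\log(2N)\log(2Nd\kappa))$, where $\kappa$ is the ratio between the largest and smallest one-slot limits of a single load. Linear optimization over the polytope takes polynomial time, and a local feedback rule delivers every certified schedule. Under the same assumptions, loads may switch freely within the steady-state loadability region once it is scaled down by the square root of a similar logarithm, and this order is optimal. The absolute constants are large and are not optimized.

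**Index Terms**—Natural gas system, transient loadability region, linepack, inner polytope, capacity

## I. INTRODUCTION

Gas-fired generators change their consumption faster than a pipeline system settles. The difference is drawn from linepack, the gas held in the pipes. After a loss of supply, linepack may be all that remains. A power system operator therefore needs to know which load *schedules* the gas system can deliver, preferably in the form of linear constraints.

Wu, Nie, Turitsyn, and Blumsack [1] studied this question in steady state. They proved that the loadability region is convex for a class of trees with fixed flow directions and identical pressure ranges, and approximated it from inside by polytopes. Convexity and star-shapedness of stationary feasible sets were examined in [2], and [3] developed set containment tests for stationary passive networks.

Less is known for transients. The monotonicity theorems of [4], [5] certify all schedules lying between two feasible ones. Such a certificate is a box, which loses a factor $N$ over $N$ time slots even for a single storage tank. Linearized models were used for stochastic control in [6], and [7] found that common relaxations overestimate linepack flexibility. Survival after a disruption was simulated in [8]. For nonlinear transients with cycles and reversing flows, no convex inner estimate with polylogarithmic conservativeness appears to be known.

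This paper constructs one. It assumes the lumped friction-dominated model, a common pressure range, an initial pressure reserve, and no compressors unless stated otherwise. With $d$, $N$, and $\kappa$ as in the abstract, its contributions are the following.

1) It determines the transient loadability region of a network of any topology within a factor $O(\log(2N)\log(2Nd\kappa))$, using a polytope with polynomial-time linear optimization. The size of the network and its storage enter this factor only through $\kappa$. Adding $h$ compressor stations with bypasses costs a further factor $4\sqrt{h+1}$.
2) It turns steady-state certificates into certificates for time-varying loads at the cost of the square root of a logarithm.
3) It proves that the second cost has the optimal order, and that the scaling of the polytope cannot be reduced below order $\log N/\log\log N$.

The window constraints resemble the burstiness constraints of network calculus [9]. The proofs use the comparison principle [4], [5], capacities [10], and the level-set method of De Giorgi and Stampacchia [11]. They also test a parabolic equation against the Hilbert transform of its solution, an idea of Kaplan [12] that Fontes [13] developed for nonlinear equations. Pointwise estimates such as [14] rely on Euclidean geometry, which a general network lacks. Here a decomposition in time alone takes its place.

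Sections II and III introduce the model and the polytope. Section IV states the main results, Section V treats computation, and Section VI gives the lower bounds. Section VII lists what remains open. The main proof is in Appendix A.

## II. NATURAL GAS SYSTEM MODEL

The network is a finite connected graph $\mathcal G(\mathcal V,\mathcal E)$, and $x\sim y$ means that nodes $x$ and $y$ are adjacent. Pipes may be subdivided into as many segments as desired, with the subdivision points included in $\mathcal V$. The load nodes form a set $\mathcal D\subseteq\mathcal V$ of size $d\ge1$.

### A. Weymouth Model

The flow is isothermal, pipes are horizontal, and inertia is neglected. The pressures $p_x$ and the flow $\psi_{xy}=-\psi_{yx}$ from $x$ to $y$ satisfy

$$\lambda_{xy}(p_x^2-p_y^2)=\psi_{xy}|\psi_{xy}|,\qquad \lambda_{xy}>0. \tag{1}$$

### B. Mass Conservation with Linepack

The volume of each segment is lumped at its ends, so node $x$ holds the mass $\omega_xp_x$ for some $\omega_x>0$. With supply $\sigma_x$ and load $\mu_x$,

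$$\omega_x\dot p_x=\sum_{y\sim x}\psi_{yx}+\sigma_x-\mu_x. \tag{2}$$

The horizon $[0,N]$ consists of $N$ slots of unit length. A *schedule* is a nonnegative load that is constant on each slot and vanishes outside $\mathcal D$. It is thus a vector in $\mathbb R_+^{dN}$. Solutions of (2) are absolutely continuous in time.

### C. Engineering Requirements

At all nodes and all times,

$$p_{min}\le p_x\le p_{max},\qquad 0\le\sigma_x\le\bar\sigma_x, \tag{3}$$

where $0<p_{min}<p_{max}$. The supply limit $\bar\sigma_x$ is zero at nodes that are not sources, and it may be zero everywhere.

## III. NORMALIZED NETWORK AND WINDOW POLYTOPE

### A. Normalized Pressure Drop

Let $\Delta:=p_{max}^2-p_{min}^2$ and define

$$u_x:=\frac{p_{max}^2-p_x^2}{\Delta},\qquad \beta(u_x):=\frac{p_{max}-p_x}{p_{max}-p_{min}}.$$

The pressure limits become $0\le u\le1$. Put $c_{xy}:=\sqrt{\lambda_{xy}\Delta}$, and let $m_x:=\omega_x(p_{max}-p_{min})$ be the usable linepack at $x$. With $\varphi(r):=\operatorname{sgn}(r)\sqrt{|r|}$, equations (1) and (2) read

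$$m_x\frac{d}{dt}\beta(u_x)+A_x(u)+\sigma_x=\mu_x,\qquad A_x(u):=\sum_{y\sim x}c_{xy}\varphi(u_x-u_y). \tag{4}$$

We have $\beta(0)=0$, $\beta(1)=1$, and $\beta'=(p_{max}+p_{min})/(2p)$. Since $u\le3/4$ implies $p\ge p_{max}/2$,

$$1/2\le\beta'\le2\quad\text{on }[0,3/4]. \tag{5}$$

We also write $B_x(u):=A_x(u)+\bar\sigma_x\varphi(u_x)$. Note that $B(u-k)\le B(u)$ for every constant $k\ge0$.

### B. Window Polytope

For $g\in\mathbb R^{\mathcal V}$ let

$$F_0(g):=\sum_{xy\in\mathcal E}c_{xy}|g_x-g_y|^{3/2},\qquad F(g):=F_0(g)+\sum_x\bar\sigma_x|g_x|^{3/2},\qquad \|g\|^2:=\sum_xm_xg_x^2.$$

For $K\subseteq\mathcal D$ and $\tau>0$, the *window limit* and the *steady limit* are

$$b(K,\tau):=\min_{g\ge1\text{ on }K}\big(\tau F(g)+\|g\|^2\big),\qquad \rho(K):=\min_{g\ge1\text{ on }K}F(g). \tag{6}$$

Both are static convex problems. By truncation, they have minimizers in $[0,1]^{\mathcal V}$. Both limits are nondecreasing in $K$, and $b$ is nondecreasing in $\tau$.

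A *window* $I$ is an interval made of $|I|$ consecutive slots. Write $q(K):=\sum_{x\in K}q_x$ for a vector $q$, and $\mu(K,I):=\int_I\sum_{x\in K}\mu_x\,dt$. The *window polytope* is

$$\mathcal W:=\{\mu\in\mathbb R_+^{dN}\mid \mu(K,I)\le b(K,|I|)\text{ for all }K\subseteq\mathcal D\text{ and all windows }I\}. \tag{7}$$

Let $\kappa$ be the ratio of the largest to the smallest of the positive numbers $b(\{x\},1)$, $x\in\mathcal D$. If $\bar\sigma\ne0$, define $\kappa_0$ in the same way from $\rho(\{x\})$.

## IV. APPROXIMATE CONVEXITY OF TRANSIENT LOADABILITY REGION

### A. Transient Loadability Region

Fix an initial state $u^0\in[0,1]^{\mathcal V}$. The *transient loadability region* $\mathcal L$ consists of the schedules for which some measurable supply $0\le\sigma\le\bar\sigma$ gives a solution of (4) with $u(0)=u^0$ and $0\le u\le1$ on $[0,N]$. The supply may be chosen with knowledge of the entire schedule.

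The *steady loadability region* $\mathcal L_0\subseteq\mathbb R_+^d$ consists of the loads for which (4) has a constant solution within the same limits.

**Lemma 1.** *Let $\mu\in\mathcal L$, and let $g\in[0,1]^{\mathcal V}$ equal $1$ on $K$. For every window $I$,*

$$\mu(K,I)\le 2|I|F_0(g)+\frac94\sum_x\big(|I|\bar\sigma_x+m_x\big)g_x^2. \tag{8}$$

*For a constant solution the terms $m_x$ can be omitted. In particular, $\mathcal L\subseteq\frac94\mathcal W$, and $q(K)\le\frac94\rho(K)$ for all $q\in\mathcal L_0$.*

*Proof of Lemma 1:* Let $\chi(r):=\min(1,\max(0,r))$ and $\theta_x:=\chi(3g_x-1-u_x)$. Then $\theta=1$ on $K$, and $0\le\theta_x\le(3g_x-1)_+\le\frac94g_x^2$. Multiply (4) by $\theta_x$, sum over $x$, and integrate over $I$. The right side is at least $\mu(K,I)$.

The supply term is at most $\frac94|I|\sum_x\bar\sigma_xg_x^2$. The storage term at $x$ is $m_x$ times the increment over $I$ of

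$$\int_0^{u_x}\chi(3g_x-1-r)\beta'(r)\,dr.$$

This quantity stays in $[0,\frac94g_x^2]$, and its increment is zero for a constant solution.

For a pipe $xy$, put $r=u_x-u_y$ and $s=g_x-g_y$. Then $\theta_x-\theta_y=\alpha(3s-r)$ for some $\alpha\in[0,1]$. At each time the pipe contributes

$$c_{xy}\alpha\varphi(r)(3s-r)\le c_{xy}\max_{z\ge0}\sqrt z\,(3|s|-z)=2c_{xy}|s|^{3/2}.$$

This proves (8). The last claims follow from (6) and $g_x^2\le g_x^{3/2}$. ∎

The next lemma is a form of the comparison principle of [4], [5].

**Lemma 2.** *Let $\beta$ be any strictly increasing $C^1$ function. Let $y,z$ be absolutely continuous with $y\le z$ at the initial time. Suppose that for almost every time, and every node with $y_x>z_x$ at that time,*

$$m_x\frac d{dt}\beta(y_x)+B_x(y)\le m_x\frac d{dt}\beta(z_x)+B_x(z).$$

*Then $y\le z$ at all later times. The same holds with $A$ in place of $B$.*

*Proof of Lemma 2:* Let $S=\{x\mid y_x>z_x\}$. Almost everywhere,

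$$\frac d{dt}\sum_xm_x\big(\beta(y_x)-\beta(z_x)\big)_+\le-\sum_{x\in S}\big(B_x(y)-B_x(z)\big).$$

Pipes inside $S$ cancel in the last sum. A pipe from $x\in S$ to $x'\notin S$ has $y_x-y_{x'}>z_x-z_{x'}$, so it adds a nonnegative amount to that sum. The supply terms do the same. The differentiated quantity therefore remains zero. ∎

### B. Inner and Outer Polytopes

The main results concern the model of Section II under one further condition, $u^0\le1/2$.

**Theorem 1.** *Consider a network described by (1)–(3) with $u^0\le1/2$. Let*

$$\gamma:=3\cdot10^4\,\log_2(8N)\,\log_2(8Nd\kappa).$$

*Then*

$$\frac1\gamma\,\mathcal W\subseteq\mathcal L\subseteq\frac94\,\mathcal W. \tag{9}$$

*Every schedule in $\mathcal W/\gamma$ is delivered, with $0\le u\le3/4$, by the supply rule*

$$\sigma_x=\bar\sigma_x\sqrt{u_x}. \tag{10}$$

In particular, $\operatorname{conv}\mathcal L\subseteq\frac94\gamma\,\mathcal L$. Rule (10) uses only the present pressure at each source, so the loads need not be announced in advance.

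**Theorem 2.** *Consider a network described by (1)–(3) with $u^0\le1/2$ and $\bar\sigma\neq0$. Let*

$$\gamma_0:=150\sqrt{\log_2(8Nd\kappa_0)}.$$

*If the load vector in every slot belongs to $(\operatorname{conv}\mathcal L_0)/\gamma_0$, then the schedule belongs to $\mathcal L$ and is delivered by (10).*

The factor $\gamma_0$ does not depend on the linepack at all. Both theorems are proved in Appendix A.

### C. Networks with Compressors

A *station* is a mass-conserving link between two nodes outside $\mathcal D$. Its operating modes are arbitrary, provided that they include a bypass, in which the two pressures are equal and the flow is unrestricted. Stations may lie on cycles. The region $\mathcal L$ now allows every admissible operation of the stations.

**Corollary 1.** *Add $h$ stations to a network as in Theorem 1, with equal initial pressures across each. Define $\mathcal W$ and $\gamma$ from the network in which the ends of each station are merged, adding their linepack and supply limits. Then*

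$$\mathcal W/\gamma\subseteq\mathcal L\subseteq9\sqrt{h+1}\,\mathcal W.$$

*Proof of Corollary 1:* For the first inclusion, bypass all stations and apply Theorem 1.

For the second, let $g\in[0,1]^{\mathcal V}$ attain $b(K,|I|)$ in the merged network. Its values at the stations cut $[1/2,1]$ into at most $h+1$ intervals $[\alpha_i,\alpha_i+l_i]$ with $l_i>0$. Put $g^i:=\chi((g-\alpha_i)/l_i)$. Then $g^i=1$ on $K$ and $g^i\le2g$.

Since $\sum_il_i|g^i_x-g^i_y|\le|g_x-g_y|$, we have $\sum_il_i^{3/2}F_0(g^i)\le F_0(g)$. Convexity gives $\sum_il_i^{3/2}\ge(8(h+1))^{-1/2}$. Hence some $i$ satisfies $F_0(g^i)\le\sqrt{8(h+1)}\,F_0(g)$.

Use this $g^i$ in the proof of Lemma 1. At each station, $\theta$ is either $0$ at both ends or $1$ at both ends. The station flows cancel, so (8) holds for $g^i$ and gives the claim. ∎

## V. COMPUTING WITH THE WINDOW POLYTOPE

### A. Optimization

Although (7) has exponentially many inequalities, they need not be enumerated.

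**Lemma 3.** *For rational $c$, $m$, and $\bar\sigma$, a linear function can be maximized over $\mathcal W$ to accuracy $\delta$ in time polynomial in the input size, $N$, and $\log(1/\delta)$.*

*Proof of Lemma 3:* We use the following consequence of the ellipsoid method [15, Ch. 4]. A convex function with an approximate evaluation oracle can be approximately minimized in polynomial time over a convex body given by an approximate membership oracle and known inner and outer balls. This first allows us to evaluate (6).

Convexity of $|r|^{3/2}$ gives $F(g\vee g')+F(g\wedge g')\le F(g)+F(g')$, and the same holds with equality for $\|\cdot\|^2$. If $g,g'$ are admissible for $K,K'$, then $g\vee g'$ and $g\wedge g'$ are admissible for $K\cup K'$ and $K\cap K'$. Hence $K\mapsto b(K,|I|)-\mu(K,I)$ is submodular. Its Lovász extension is convex and has the same minimum over $[0,1]^d$.

One such minimization per window gives an approximate membership oracle for $\mathcal W$. Finally, $\mathcal W$ lies between two cubes, with sides $\min_xb(\{x\},1)/(dN)$ and $\max_xb(\{x\},1)$. ∎

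Under the assumptions of Theorem 1, dividing a maximizer by $\gamma$ gives a feasible schedule. For any nonnegative values assigned to the deliveries, it earns at least the fraction $4/(9\gamma)$ of the optimum over $\mathcal L$, up to the chosen accuracy.

### B. Screening with Steady-State Tools

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that for every window $I$ the average of $\mu$ over $I$ is steadily feasible when the supply limits are raised to $\bar\sigma_x+m_x/|I|$. Then $4\mu/(9\gamma)\in\mathcal L$.*

*Proof of Corollary 2:* The constant-solution case of Lemma 1, with the raised limits, gives (8). Hence $\mu\in\frac94\mathcal W$. ∎

## VI. LOWER BOUNDS ON CONSERVATIVENESS

**Theorem 3.** *There is an absolute constant $c>0$ with the following properties, for networks described by (1)–(3) with $u^0=0$.*

*(a) For arbitrarily large $N$, there is a path with $d=\kappa=1$ on which $\mathcal W/\Gamma\subseteq\mathcal L$ requires $\Gamma\ge c\log N/\log\log N$.*

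*(b) For arbitrarily large $N$, there is a path on which Theorem 2 fails if $\gamma_0$ is replaced by any positive $\Gamma\le c\sqrt{\log_2(8Nd\kappa_0)}$.*

### A. Nested Storage

*Proof of Theorem 3(a):* Take the path $1,\dots,n$ with $n\ge2$, no supply, and $\mathcal D=\{1\}$. Choose the linepack so that $M_j:=m_1+\dots+m_j=2^j$. Put $\tau_j:=(4n)^{j-1}$ and $r_j:=M_j/\tau_j$. Pipe $(j,j+1)$ has coefficient $c_j:=r_j/n=2r_{j+1}$.

The schedule $\mu$ runs through stages $j=n,n-1,\dots,1$. Stage $j$ withdraws at rate $r_j$ for $\tau_j$ slots. Thus $\log N=\Theta(n\log n)$.

We first show that $\mu\in16\mathcal W$. Put $a_j:=\min(M_j,r_j\tau)$. A window of length $\tau$ contains at most $\sum_ja_j\le4\max_ja_j$ units of load, because $M_j$ doubles and $r_j$ at least halves at each step.

Now let $g_1\ge1$ and fix $j$. If $g\ge1/2$ on $\{1,\dots,j\}$, then $\|g\|^2\ge M_j/4$. Otherwise some $i<j$ has $|g_i-g_{i+1}|\ge2^{i-j-1}$. Since $c_i\ge2r_j4^{j-1-i}$, this gives $F(g)\ge r_j/4$. Hence $b(\{1\},\tau)\ge a_j/4$ for all $j$, as required.

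Suppose that $\varepsilon\mu\in\mathcal L$. We claim that $u_1\ge\dots\ge u_n$ at all times. Almost everywhere, the derivative of $\sum_i(u_{i+1}-u_i)_+$ is the sum of $\dot u_l-\dot u_i$ over the maximal strictly increasing runs $u_i<\dots<u_l$. Node $l$ is an unloaded local maximum, so $\dot u_l\le0$. Node $i$ is a local minimum, so $\dot u_i\ge0$. The sum of positive parts therefore stays zero.

It follows that the averages $U_j:=M_j^{-1}\sum_{i\le j}m_i\beta(u_i)$ satisfy $U_{j-1}\ge U_j$. No pipe carries more than its coefficient, so during stage $j$ the average $U_j$ grows by at least $\varepsilon-1/n$. Therefore $1\ge U_1(N)\ge n\varepsilon-1$. Taking $\varepsilon=1/(16\Gamma)$ gives $\Gamma\ge n/32$. ∎

### B. A Load Moving Downstream

*Proof of Theorem 3(b):* Take the path $0,1,\dots,n$ with $\mathcal D=\{1,\dots,n\}$. The only source is node $0$, with $\bar\sigma_0=m_0=1$. Let $p_{min}=p_{max}/2$, so that $\beta$ has a $C^1$ extension to $\mathbb R$ with $1/2\le\beta'\le2$. Pipe $(j-1,j)$ has coefficient $c_j:=2^{-j}$. Put

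$$a:=4/n,\qquad\tau_j:=9^{n-j},\qquad m_j:=\frac{\tau_jc_j}{2\sqrt a}.$$

Hölder's inequality gives $\rho(\{j\})=(\sum_{i=0}^j4^i)^{-1/2}$, so $\kappa_0\le2^n$.

Stage $j=1,\dots,n$ lasts $\tau_j$ slots, so $\log_2(8Nd\kappa_0)=O(n)$. In stage $j$, set $\mu_l:=c_jm_l/(2m_j)=\frac12c_j18^{j-l}$ for $l\ge j$, and $\mu_l:=0$ otherwise. The corresponding steady flow in pipe $i$ is at most $\frac9{17}2^{-|i-j|}c_i$. The total supply and the total drop are both below one, so this load vector is in $\mathcal L_0$.

Suppose that $\varepsilon\mu\in\mathcal L$ with $\varepsilon\ge4\sqrt a$. Let $y_i(t)$ be continuous, zero before stage $i$, of slope $1/\tau_i$ during that stage, and of slope $-4/\tau_i$ afterwards. Less than $\tau_i/8$ time remains after stage $i$, so $0\le y_i\le1$ and $y_i(N)\ge1/2$.

Put $z_0:=0$ and $z_l:=a(y_1+\dots+y_l)$. Then $A_l(z)\le c_l\sqrt{ay_l}$. During stage $j$,

$$m_l\frac d{dt}\beta(z_l)+A_l(z)\le\begin{cases}-2am_l/\tau_l+c_l\sqrt a=0,&1\le l<j,\\ 2\sqrt a\,c_jm_l/m_j\le\varepsilon\mu_l,&l\ge j.\end{cases}$$

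Also $z_0\le u_0$, whatever the supply. Lemma 2 with $A$ gives $u_n(N)\ge z_n(N)\ge an/2=2$, a contradiction. Thus every $\Gamma\le\sqrt n/8$ fails. ∎

## VII. CONCLUSION

For lumped friction-dominated networks without compressors, with a common pressure range and an initial reserve, limits on groups of loads over time windows decide transient feasibility up to a product of two logarithms. Each limit comes from a static convex problem. Steady-state certificates survive time variation at the cost of the square root of a logarithm, which is optimal in order.

Roughly one logarithm separates Theorem 1 from Theorem 3(a), and the proved constants are too large for direct operational use. The absolute constants do not depend on the subdivision of the pipes, but the passage to the continuum is not carried out here. Gas inertia, unequal pressure ranges, and compressors without bypasses remain to be treated.

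## APPENDIX A
## PROOF OF THEOREMS 1 AND 2

The outer inclusion in (9) is Lemma 1. For the inner estimates, we first bound the *mean* pressure drop caused by any part of a certified load. We then apply this bound to the parts withdrawn at large drops, which controls the *largest* drop.

### A. Loads and Responses

Let $T$ be the power of two with $N<T\le2N$, and put $J:=2+\log_2T\le\log_2(8N)$. Write $\langle q,g\rangle:=\sum_xq_xg_x$. Summation by parts and Hölder's inequality give

$$\langle B(v),v\rangle=F(v),\qquad|\langle B(v),g\rangle|\le F(v)^{1/3}F(g)^{2/3}. \tag{11}$$

In this appendix, a *load* is a bounded measurable $\nu:[0,T]\to\mathbb R_+^{\mathcal V}$ that vanishes outside $\mathcal D$. Its total mass is $|\nu|:=\int_0^T\sum_x\nu_x\,dt$. A *storage law* is any $\beta\in C^1(\mathbb R)$ with $1/2\le\beta'\le2$. The *response* to $\nu$ is the solution of

$$m_x\frac d{dt}\beta(v_x)+B_x(v)=\nu_x,\qquad v(0)=0. \tag{12}$$

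Let $\Phi(r):=\int_0^rs\beta'(s)\,ds$, so that $r^2/4\le\Phi(r)\le r^2$. Testing (12) with $v$ gives

$$\frac d{dt}\sum_xm_x\Phi(v_x)+F(v)=\langle\nu,v\rangle. \tag{13}$$

Solutions exist locally by Carathéodory's theorem, and (13) excludes blow-up. By Lemma 2 the response is unique and nonnegative.

A load $f$ that is constant on slots has *window type $\varepsilon$* if $f(K,I)\le\varepsilon b(K,|I|)$ for all $K$ and all windows in $[0,T]$. It has *steady type $\varepsilon$* if $\sum_{x\in K}f_x(t)\le\varepsilon\rho(K)$ for all $K$ and $t$.

### B. Decomposition in Time

For $g:\mathbb R\to\mathbb R^{\mathcal V}$ with components in $H^1(\mathbb R)\cap L^{3/2}(\mathbb R)$, define

$$E(g):=\int_{\mathbb R}F(g)\,dt,\qquad Q(g):=\iint_{\mathbb R^2}\frac{\|g(t)-g(t')\|^2}{(t-t')^2}\,dt\,dt'+\frac1T\int_{\mathbb R}\|g\|^2dt.$$

**Lemma 4.** *Let $f$ have window type $\varepsilon$, and let $\nu\le f$ be a load. For every such $g$ and every $s>0$,*

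$$\int_0^T\langle\nu,g\rangle\,dt\le Js|\nu|+\frac{6\varepsilon J}{\sqrt s}E(g)+\frac\varepsilon sQ(g). \tag{14}$$

*Proof of Lemma 4:* First let $q\in\mathbb R_+^{\mathcal D}$ satisfy $q(K)\le\varepsilon b(K,\tau)/\tau$ for all $K$, and let $z\in\mathbb R^{\mathcal V}$. For $r>0$, the vector $z/r$ is admissible in (6) for $K_r:=\{x\in\mathcal D\mid z_x\ge r\}$. Hence

$$q(K_r)\le\varepsilon r^{-3/2}F(z)+\varepsilon r^{-2}\|z\|^2/\tau.$$

Since $\langle q,z\rangle\le s\,q(\mathcal D)+\int_s^\infty q(K_r)\,dr$, we obtain

$$\langle q,z\rangle\le s\,q(\mathcal D)+\frac{2\varepsilon}{\sqrt s}F(z)+\frac\varepsilon{s\tau}\|z\|^2. \tag{15}$$

Let $P_j$ denote averaging over the dyadic intervals of length $2^j$ in $[0,T]$. Split $g$ into $J$ pieces:

$$g=(g-P_0g)+\sum_{j=0}^{J-3}(P_jg-P_{j+1}g)+P_{J-2}g.$$

Assign them the lengths $\tau=1$, $\tau=2^j$, and $\tau=T$, respectively.

For the first piece, apply (15) at each time with $q=\nu(t)$. This is allowed because $\nu\le f$ and $f$ is constant on slots. Every other piece is constant on the dyadic intervals of its assigned length. On each such interval, apply (15) with $q$ equal to the average of $\nu$. Thus every piece $z$ satisfies

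$$\int_0^T\langle\nu,z\rangle\,dt\le s|\nu|+\frac{2\varepsilon}{\sqrt s}\int_0^TF(z)\,dt+\frac\varepsilon s\cdot\frac1\tau\int_0^T\|z\|^2dt.$$

Averaging contracts the seminorm $(\int_0^TF)^{2/3}$, so $\int_0^TF(z)\,dt\le2^{3/2}E(g)\le3E(g)$. It remains to show that the quantities $\tau^{-1}\int_0^T\|z\|^2dt$ sum to at most $Q(g)$.

Let $G(t,t')$ be the integrand of the double integral in $Q(g)$, and let $g_I$ be the average of $g$ over $I$. On a slot $I$, the first piece contributes

$$\int_I\|g-g_I\|^2dt=\frac12\iint_{I\times I}\|g(t)-g(t')\|^2\le\iint_{I\times I}G.$$

On a dyadic interval with halves $I',I''$ of length $\tau=2^j$, the piece $P_jg-P_{j+1}g$ equals $\pm\frac12(g_{I'}-g_{I''})$. Since $|t-t'|\le2\tau$ there, it contributes

$$\frac12\|g_{I'}-g_{I''}\|^2\le\frac1{2\tau^2}\iint_{I'\times I''}\|g(t)-g(t')\|^2\le\iint_{(I'\times I'')\cup(I''\times I')}G.$$

All these domains of integration are disjoint. The last piece contributes at most $T^{-1}\int\|g\|^2dt$. ∎

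### C. Mean Pressure Drop

Let $\mathcal H$ be the Hilbert transform, with Fourier multiplier $i\operatorname{sgn}\xi$. It is an isometry of $L^2(\mathbb R)$, and its norm on $L^{3/2}(\mathbb R)$ is $\sqrt3$ [16]. For real $y,z\in H^1(\mathbb R)$, Plancherel's theorem gives

$$\int\dot y\,\mathcal Hz\,dt=\frac1{2\pi}\iint\frac{(y(t)-y(t'))(z(t)-z(t'))}{(t-t')^2}\,dt\,dt'. \tag{16}$$

Indeed, both sides equal $\frac1{2\pi}\int|\xi|\hat y\,\overline{\hat z}\,d\xi$. Applying $\mathcal H$ to each component, we therefore have

$$Q(\mathcal Hg)=Q(g),\qquad E(\mathcal Hg)\le3^{3/4}E(g). \tag{17}$$

**Lemma 5.** *Let $v$ be the response to a load $\nu\le f$ under any storage law, and let $Y:=\int_0^T\langle\nu,v\rangle\,dt$.*

*(a) If $f$ has window type $\varepsilon\le1/(20J^2)$, then $Y\le560\,\varepsilon J|\nu|$.*

*(b) If $f$ has steady type $\varepsilon$, then $Y\le27\varepsilon^2|\nu|$.*

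*Proof of Lemma 5:* (a) Subtract a constant so that $\beta(0)=0$. Set $v=0$ for $t<0$, and continue $v$ for $t>T$ as a solution of

$$m_x\frac d{dt}\beta(v_x)+B_x(v)+m_xv_x/T=0. \tag{18}$$

For $t>T$, the derivative of $\sum_xm_x\Phi(v_x)$ equals $-F(v)-\|v\|^2/T$. Hence $v$ decays exponentially, and by (18) so does $\dot v$. Thus the components of $v$ and $\beta(v)$ lie in $H^1\cap L^{3/2}$.

Since $\nu,v\ge0$, identity (13) gives $\|v(t)\|^2\le4Y$ on $[0,T]$. Integrating the energy identities over the whole line, we obtain

$$E(v)+\frac1T\int_T^\infty\|v\|^2dt=Y,\qquad\frac1T\int_{\mathbb R}\|v\|^2dt\le5Y. \tag{19}$$

Now test (12) and (18) with $\mathcal Hv$. Put $Z:=\int_0^T\langle\nu,\mathcal Hv\rangle\,dt$, and let $S$ be the double integral in $Q(v)$. By (16) and $\beta'\ge1/2$, the storage term is at least $S/(4\pi)$. By (11), (17), and (19), the term containing $B$ has absolute value at most $\sqrt3\,Y$. By the Cauchy–Schwarz inequality and (19), the damping term has absolute value at most $\sqrt5\,Y$. Hence

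$$S\le4\pi(Z+4Y).$$

Let $X:=\max(Y,Z)$, which is finite and nonnegative. Both $g=v$ and $g=\mathcal Hv$ satisfy

$$E(g)\le3X,\qquad Q(g)\le(20\pi+5)X\le70X.$$

Applying Lemma 4 to each of them yields

$$X\le Js|\nu|+\Big(\frac{18\varepsilon J}{\sqrt s}+\frac{70\varepsilon}s\Big)X.$$

Take $s=280\varepsilon$. Each term in parentheses is at most $1/4$, so $Y\le X\le560\,\varepsilon J|\nu|$.

(b) The proof of (15), with $\rho$ in place of $b/\tau$, gives the same inequality without its last term. Apply it at each time, and use $\int_0^TF(v)\,dt\le Y$ from (13). This gives $Y\le s|\nu|+2\varepsilon Y/\sqrt s$. Take $s=9\varepsilon^2$. ∎

### D. Largest Pressure Drop

*Proof of Theorems 1 and 2:* Let $\mu$ be a schedule certified by the theorem in question, extended by zero outside $[0,N]$.

For Theorem 1, set

$$\varepsilon:=1/\gamma,\qquad b_x:=b(\{x\},1),\qquad\ell:=\log_2(8Nd\kappa).$$

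Then $\mu$ has window type $\varepsilon$. For Theorem 2, set

$$\varepsilon:=9/(4\gamma_0),\qquad b_x:=\rho(\{x\}),\qquad\ell:=\log_2(8Nd\kappa_0).$$

Then $\mu$ has steady type $\varepsilon$ by Lemma 1. The rest of the argument covers both cases.

By (5), there is a storage law that agrees with the physical $\beta$ on $[0,3/4]$. Denote it again by $\beta$, and let $u$ solve

$$m_x\frac d{dt}\beta(u_x)+B_x(u)=\mu_x,\qquad u(0)=u^0.$$

Lemma 2 gives $u\ge0$. It suffices to prove $u\le3/4$, because $u$ is then a physical solution under the admissible supply (10).

*Step 1: Enlarging the load.* Put $\eta:=\varepsilon\min_{x\in\mathcal D}b_x/(dT)$ and define

$$f_x(t):=\mu_x(t)+\mu_x(t-1)+\eta,\qquad x\in\mathcal D,\ t\in[0,T].$$

The constant part has total mass $\varepsilon\min_xb_x$, so each of the three parts has type $\varepsilon$. Hence $f$ has type $3\varepsilon$. In the window case, $3\varepsilon\le1/(20J^2)$.

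The choices of $\gamma$ and $\gamma_0$ make the corresponding coefficient in Lemma 5, namely $1680\varepsilon J$ or $243\varepsilon^2$, at most $a:=1/(16\ell)$. Thus, for every load $\nu\le f$ and every storage law, the response satisfies

$$\int_0^T\langle\nu,v\rangle\,dt\le a|\nu|. \tag{20}$$

Moreover, $|f|\le3\varepsilon dT\max_xb_x$. Since $T\le2N$,

$$|f|/\eta\le12N^2d^2\,\frac{\max_xb_x}{\min_xb_x}<2^{2\ell-1}. \tag{21}$$

*Step 2: Decay over levels.* Let $w$ be the response to $f$ under the storage law $\beta(\cdot+1/2)$. For $k\ge0$, put $\nu^k_x:=f_x\mathbf 1_{\{w_x>k\}}$ and $M(k):=|\nu^k|$. Let $v$ be the response to $\nu^k$ under $\beta(\cdot+1/2+k)$.

Wherever $w_x-k>v_x$, we have $w_x>k$ and hence $f_x=\nu^k_x$. Also $B(w-k)\le B(w)$. Lemma 2 therefore gives $w-k\le v$. By (20),

$$2a\,M(k+2a)\le\int_0^T\langle\nu^k,w-k\rangle\,dt\le a\,M(k).$$

So $M$ at least halves whenever $k$ grows by $2a$. After $\lfloor2\ell\rfloor$ steps from $k=0$, the level is at most $1/4$. Together with (21), this gives

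$$M(1/4)\le2^{-\lfloor2\ell\rfloor}|f|<\eta. \tag{22}$$

*Step 3: Excluding a peak.* For $\delta\in[0,1]$, the time $t-\delta$ lies in the slot of $t$ or in that of $t-1$. Hence $\mu(t-\delta)\le f(t)$. Also $u^0-1/2\le0\le w(\delta)$ and $B(u-1/2)\le B(u)$. Lemma 2, started at time $\delta$, yields

$$u(t)-1/2\le w(t+\delta),\qquad t\in[0,N],\ \delta\in[0,1].$$

Suppose that $u_x(t)>3/4$ for some $x\in\mathcal D$. Then $w_x>1/4$ throughout $[t,t+1]\subseteq[0,T]$. Since $f_x\ge\eta$, this forces $M(1/4)\ge\eta$, contradicting (22).

Hence $u\le3/4$ at all load nodes. Every other node has zero load, so Lemma 2 with the constant $z=3/4$ extends the bound to all of $\mathcal V$. ∎
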